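# The Capacity of Model Distributed Inference for Wide Models with Gaussian Interface Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a neural network split across devices can be at a given throughput, when the devices may use any protocol. We answer this exactly for a class of wide models: each stage is a normalized Lipschitz map between two dense Gaussian layers, inputs are Gaussian, and accuracy is measured by mean squared error at the output. Consider any fixed number of tasks on any discrete memoryless network, with the stages of each task on distinct nodes. We prove that, as the width $d$ grows, it is optimal to quantize each activation and deliver the bits with an ordinary network code. The optimal accuracy is the concave envelope of an explicit recursion in the per-hop rates. The converse covers feedback, relaying, joint source-channel coding, joint coding of any fixed number of inputs, and a free preliminary exchange of $o(d^2)$ bits. For a single forward-only pipeline, it also covers codecs with $o(d^2)$ bits of parameters trained centrally on the whole model.

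## 1 Introduction

A model that is too large for one edge device can be cut into stages and run as a pipeline. The activations at each cut must then cross a link, and the links limit throughput. Gholami et al. [1] control this bottleneck by choosing a compression rate for every hop. They start from a measured function that maps these rates to accuracy. They observe that it collapses at low rates and is monotone and concave above a threshold, and they use this shape to divide the network among tasks.

This leaves two questions. What is the accuracy function of the best possible compressors? And is hop-by-hop compression the right design in the first place?

Devices have many other options. For example, a receiver could tell its sender which directions matter to the next layer. A sender could mix several inputs into one packet, or map activations directly to channel symbols. A codec could be trained end to end against the model. Cut-set bounds do not rule out gains from these ideas, because they miss the build-up of errors along the pipeline. The separation theorem for independent unicast sources does not apply either, because what a stage has to send depends on what it has received.

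We answer both questions in the limit of large width $d$, for models with Gaussian inputs whose stages begin and end with dense Gaussian layers (Assumptions 1–2). Accuracy is measured by mean squared error, the batch size is arbitrary but fixed as $d$ grows, and local computation is unlimited. We make the following contributions:

- We find the optimal accuracy-compression function of a forward-only pipeline. No codec with $o(d^2)$ bits of model-dependent parameters exceeds it, however it is trained. The order $d^2$ is sharp (Theorem 1).
- Our main result determines the accuracy–throughput region of multiple tasks on any discrete memoryless network, in terms of the network's multiple-unicast capacity region. It holds when each task's stages lie on distinct nodes, and it covers all interactive protocols with $o(d^2)$ bits of setup (Theorem 2).
- As a consequence, a convex rate-allocation program of the kind used in [1] gives the optimum over all these protocols (Corollary 1).
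- For identical linear stages, we find the exact link rate below which inputs should be dropped. For $L$ identical stages, the total rate needed for a fixed accuracy grows as $L\ln L$ in the linear case and as $L^2$ when the stage kernel is nonlinear. We determine both constants (Corollary 2).

Section 2 discusses related work. Section 3 gives the model and the theorems, Section 4 evaluates the formula, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

**Activation Compression.** The guarantees in [1] are relative to a given compression scheme. De Andrade et al. [2] study learned codecs at one split of a transformer through the theory of usable information. Enttsel and Corlay [3] give task-oriented rate-distortion bounds in which the sender can run the full model, and attribute the gap to practical codecs largely to the sender's limited size. Liu et al. [4] prove cut-type converses for inference with unreliable receivers. Another approach changes the architecture and trains it with narrow interfaces [5], whereas we keep the model fixed. We know of no earlier matching bounds for a multi-stage nonlinear model over a general network.

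**Lossy Computation and Separation.** Cuff, Su and El Gamal [6] bound the rates needed to compute a Gaussian sum over a cascade. Yang, Grover and Kar [7] show that distortion accumulates when such sums are computed over trees, with bounds that meet as the distortion vanishes. Tian, Chen, Diggavi and Shamai [8] prove source-channel separation for independent unicast sources. Their idea of viewing a whole protocol as one use of an interference channel is a step in our converse. Most of our work goes into producing independent sources to which it can be applied.

**Wide Networks and Proof Tools.** The propagation of correlations through a wide random network by a kernel map is standard [9, 10]. Replacing a communicating party by one that makes few queries is the theme of lifting theorems [11, 12]. Lemma 4 is in that spirit, with mean squared error as the measure of success. We also use Talagrand's transportation inequality [13], a version of Ahlswede's wringing argument [14], conditioning to reduce covariance as in [15], and the interval method for random bits [16].

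## 3 Methodology

### 3.1 System Model

Information is measured in nats. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

**Network.** Finitely many nodes share a discrete memoryless network. In each channel use, every node sends one symbol and receives one, both from finite alphabets. The received symbols have a fixed joint law given the sent ones. This includes wired links, broadcast, interference, and i.i.d. channel states unknown to the nodes.

**Inference Tasks.** Task $k\in[K]$ has $L_k\ge2$ stages, hosted on distinct nodes $v_{1,k},\dots,v_{L_k,k}$. Different tasks may share nodes. Dropping the index $k$, stage $i$ maps $z_{i-1}\in\mathbb R^d$ to $z_i\in\mathbb R^d$ by

$$x_i=\frac{\psi_i(V_iz_{i-1})}{\sqrt m},\qquad z_i=\frac{W_ix_i}{\sqrt d}.$$

Here $V_i\in\mathbb R^{m\times d}$ and $W_i\in\mathbb R^{d\times m}$ are the *interface layers*, $\psi_i:\mathbb R^m\to\mathbb R^m$ is the *core*, and $m/d$ tends to a positive constant.

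**Assumption 1 (Gaussian Interfaces and Inputs):** The entries of all interface layers are independent standard Gaussians. They are drawn once, used for every input, and initially known only to their host. Inputs are independent $N(0,I_d/d)$ vectors, independent of the weights.

**Assumption 2 (Normalized Lipschitz Cores):** Each core is known to all nodes and is $\Lambda$-Lipschitz, with $\Lambda$ independent of $d$. For independent $G,G'\sim N(0,I_m)$, we have $\mathbb E\psi_i(G)=0$ and $\mathbb E\|\psi_i(G)\|^2=m$, and the following limit exists for $q\in[-1,1]$:

$$\kappa_i(q)=\lim_{d\to\infty}\tfrac1m\,\mathbb E\big\langle\psi_i(G),\psi_i(qG+\sqrt{1-q^2}\,G')\big\rangle .$$

A core may be a standardized coordinatewise ReLU, or any deep network that meets these conditions.

**Accuracy.** For a batch of $n$ inputs, let $Z_i$ and $X_i$ be the matrices whose columns are the uncompressed activations. The first node receives $Z_0$, and the last node outputs $\hat Z$. The accuracy is

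$$1-\tfrac1n\,\mathbb E\|Z_L-\hat Z\|^2,$$

with the expectation taken over weights, inputs, coins and channel noise. Since $\|z_L\|\to1$, this is asymptotically the fraction of output variance explained.

### 3.2 Accuracy-Compression Function

For rates $\mathbf r=(r_1,\dots,r_{L-1})\ge0$, in nats per activation coordinate, define

$$p_1=1,\qquad p_{i+1}=\kappa_{i+1}\big((1-e^{-2r_i})\,p_i\big),\qquad A(\mathbf r)=p_L .\tag{1}$$

Let $\bar A(\mathbf r)$ be the supremum of $\sum_j\pi_jA(\mathbf r^{(j)})$ over finite mixtures with $\sum_j\pi_j\mathbf r^{(j)}\le\mathbf r$. This is the concave envelope of $A$.

The Hermite expansion gives $\kappa_i(q)=\sum_{j\ge1}\hat\kappa_jq^j$, where $\hat\kappa_j\ge0$, $\sum_j\hat\kappa_j=1$ and $\sum_jj\hat\kappa_j\le\Lambda^2$. The last bound holds at every width, so this form passes to the limit and the convergence is uniform. In particular, $\kappa_i(q)\le q$ on $[0,1]$, and so $\bar A(\mathbf r)\le2\min_ir_i$. Hence $\bar A$ is concave, nondecreasing, and continuous up to the boundary.

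### 3.3 Single Task with Trained Codecs

In a *forward-only scheme*, a trainer sees all the weights and gives every node a string $S$, such as the parameters of learned encoders and decoders. Put $M_0=Z_0$. Node $i<L$ sends a message $M_i=f_i(S,V_i,W_i,M_{i-1})$ that takes at most $e^{ndr_i}$ values. The last node outputs $\hat Z=f_L(S,V_L,W_L,M_{L-1})$. The trainer and the functions $f_i$ are arbitrary.

**Theorem 1 (Optimal Accuracy-Compression Function).** *Under Assumptions 1–2, fix $n$ and $\mathbf r$. Every sequence of forward-only schemes in which $S$ has $o(d^2)$ bits has accuracy at most $\bar A(\mathbf r)+o(1)$. Conversely, for every $\epsilon>0$ there are a batch size $n$ and schemes without $S$ whose accuracy is at least $\bar A(\mathbf r)-\epsilon$ for all large $d$.*

The proof is in Apps. B and C.

The condition on $S$ cannot be relaxed to $O(d^2)$. With that many bits, $S$ can list every weight with independent, centered rounding errors of arbitrarily small variance. The resulting error matrices have operator norm an arbitrarily small multiple of $\sqrt d$. The first node can then approximate $Z_L$ itself, and relaying its description gives accuracy arbitrarily close to $1-e^{-2\min_ir_i}$. For equal positive rates and $L\ge3$, this exceeds $\bar A$, by Corollary 2(a) and $\kappa_i(q)\le q$.

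### 3.4 Multiple Tasks over an Arbitrary Network

A *scheme* fixes batch sizes $n_k$ and a duration $\theta>0$. For each $d$, it specifies a protocol with public and private coins and three phases:

1. Before the inputs arrive, the nodes exchange $o(d^2)$ bits interactively over a free public channel.
2. The inputs arrive, and the network is used $\lfloor\theta d\rfloor$ times. Each symbol a node sends may depend on everything it knows.
3. The last node of each task outputs its estimate.

The scheme *attains* throughputs $\mathbf R$ and accuracies $\boldsymbol\alpha$ if, for every $k$, we have $n_k/\theta\ge R_k$ and the lower limit of task $k$'s accuracy is at least $\alpha_k$. Thus $R_k$ counts inputs per $d$ channel uses. Limits of attained pairs are *achievable*.

Let $\mathcal C$ be the capacity region of the same network for independent messages, one from $v_{i,k}$ to $v_{i+1,k}$ for each hop $(i,k)$. It is the closure of the set of rate vectors, in nats per channel use, that can be delivered with vanishing average error. It is compact and convex [19].

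**Theorem 2 (Capacity of Model Distributed Inference).** *Under Assumptions 1–2, with each task's stages on distinct nodes, a pair $(\mathbf R,\boldsymbol\alpha)$ with $\mathbf R>0$ is achievable if and only if there are rates $r_{i,k}\ge0$ such that*

$$(R_k\,r_{i,k})_{i,k}\in\mathcal C\qquad\text{and}\qquad\alpha_k\le\bar A_k(\mathbf r_k)\quad\text{for all }k.$$

The proof is in Apps. B and E. The models enter only through the functions $\bar A_k$, and the network only through $\mathcal C$. Feedback and relaying can therefore help inference only by enlarging the set of reliable bit rates. This holds even for networks whose region $\mathcal C$ is not known explicitly.

The converse turns an arbitrary inference protocol into a network code. We show that a node's behavior can be reproduced without drawing its output layer in advance, from a Gaussian *tape* of which it reads only a few vectors. The tapes of different hops are independent, so they can carry messages. We then show that high accuracy forces each node to learn much about the preceding node's tape.

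**Corollary 1 (Reduction to Convex Optimization).** *In the setting of Theorem 2, suppose the network consists of noiseless directed links with capacities $c_e$, and its underlying graph is a tree. For weights $w_k\ge0$, the largest achievable value of $\sum_kw_k\alpha_k$ at throughputs $\mathbf R$ is*

$$\max_{\mathbf r\ge0}\ \sum_kw_k\bar A_k(\mathbf r_k)\quad\text{subject to}\quad\sum_{(i,k)\text{ routed over }e}R_k\,r_{i,k}\le c_e\quad\text{for all }e.$$

Indeed, routing meets the cut-set bound on a tree, where a missing direction has capacity zero. Apart from its box constraints, the communication part of [1, Problem 2] is this program, with payloads $r_{i,k}d$ and accuracy functions $\bar A_k$.

## 4 Evaluation

We evaluate the formula for $L$ stages with a common kernel $\kappa$. Let $\chi=\kappa'(1)\ge1$. We have $\chi=1$ exactly when $\kappa(q)=q$, as for linear cores.

**Corollary 2 (Collapse Threshold and Cost of Depth).**

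*(a) Let $\chi=1$ and $L\ge3$. Let $r^*$ be the positive root of $e^{2r}=1+2(L-1)r$. Then*

$$\bar A(r,\dots,r)=\begin{cases}(r/r^*)\,(1-e^{-2r^*})^{L-1},&r\le r^*,\\ (1-e^{-2r})^{L-1},&r\ge r^*.\end{cases}$$

*(b) Fix $\alpha\in(0,1)$. As $L\to\infty$, the least total rate $\sum_ir_i$ with $\bar A(\mathbf r)\ge\alpha$ is asymptotic to $\frac\alpha2L\ln L$ if $\chi=1$, and to $\frac\alpha4L^2\ln\chi$ if $\chi>1$.*

The proof is in App. F.

**Low Rates.** Below $r^*$, it is optimal to serve a fraction $r/r^*$ of the inputs at rate $r^*$ and drop the rest. The table evaluates part (a) at the pipeline depths used in [1].

| $L$ | $r^*$ in bits | Accuracy at 0.5 bit, equal rate for all inputs | Optimal accuracy at 0.5 bit |
|---|---|---|---|
| 3 | 0.91 | 0.250 | 0.282 |
| 4 | 1.37 | 0.125 | 0.224 |
| 7 | 2.11 | 0.016 | 0.170 |

**Deep Pipelines.** For standardized ReLU cores, $\chi=\pi/(\pi-1)$. The allocation that attains part (b) gives a served input about 0.28 extra bits per coordinate for each stage that remains downstream.

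## 5 Conclusion

For wide models with Gaussian inputs and interface layers, we determined the optimal trade-off between throughput and mean squared error on every discrete memoryless network. Per-hop compression with convex rate allocation attains it.

The results have limits. They do not cover skip connections that cross a cut, batches that grow with the width, or bounded computation. Trained interface layers and real inputs may have structure that allows better compression. Centrally trained codecs are covered only for forward-only pipelines, and extending that case to general networks is open.

## A Preliminaries

Limits are taken as $d\to\infty$. The operator norms of our Gaussian matrices, divided by $\sqrt d$, have bounded moments of every order. So do the norms of the activations, since $\|\psi_i(0)\|\le\Lambda\sqrt m$. For such quantities, convergence in probability implies convergence in every $L^p$, and we use this without comment.

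Extend each $\kappa_i$ affinely outside $[-1,1]$, with slope $\Lambda^2$. Write $\kappa_i[Q]$ for its entrywise application to a matrix. A *hint* is a random variable $H$ with a finite number $|H|$ of values. Hints are used only in the analysis.

### A.1 Basic Facts

**(F1) Transportation [13].** Any law $\nu$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2D(\nu\|\gamma)$. The Knothe coupling does this and depends measurably on $\nu$. In particular, the mean of $\nu$ has squared norm at most $2D(\nu\|\gamma)$.

Applied conditionally, this gives the following. If $G$ is standard Gaussian and $Y$ is arbitrary, there is a standard Gaussian $G'$, independent of $Y$, with $\mathbb E\|G-G'\|^2\le2I(G;Y)$. It is generated from $(G,Y)$ and fresh coins.

**(F2) Kernel concentration.** For fixed $t$ and standard Gaussian $G\in\mathbb R^{m\times t}$,

$$\sup_{\|e\|=\|e'\|=1}\Big|\tfrac1m\langle\psi_i(Ge),\psi_i(Ge')\rangle-\kappa_i(\langle e,e'\rangle)\Big|\to0 .$$

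For a fixed pair, the Gaussian Poincaré inequality bounds the variance by $4\Lambda^2/m$. A finite net and the Lipschitz bound make this uniform. Since $\kappa_i(0)=0$ and $\kappa_i(1)=1$, induction on $i$ gives

$$X_i^\top X_i\to I_n,\qquad Z_i^\top Z_i\to I_n.\tag{2}$$

**(F3) Effect of a hint.** If a random vector $\Xi$ has mean zero given $\mathcal A$, then

$$\mathbb E\|\mathbb E[\Xi\mid\mathcal A,H]\|^2\le|H|\;\mathbb E\|\mathrm{Cov}(\Xi\mid\mathcal A)\|_{\rm op}.$$

Indeed, conditionally on $\mathcal A$, Cauchy–Schwarz gives $\|\mathbb E[\Xi\mathbf 1_{H=h}]\|^2\le\|\mathrm{Cov}\,\Xi\|_{\rm op}\Pr(H=h)$. We flatten matrices into vectors when taking covariances.

**(F4) Trace functions.** For convex, nondecreasing, Lipschitz $g$ on $[0,\infty)$, let $\Phi_g(M)=\operatorname{tr}g(M^\top M)$. This is convex in $M$ and monotone in $M^\top M$ for the semidefinite order. It also satisfies

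$$|\Phi_g(M)-\Phi_g(M')|\le\mathrm{Lip}(g)\,\|M-M'\|\,(\|M\|+\|M'\|).$$

**(F5) Majorization [18, §§3.3, 5.5].** Order singular values decreasingly. The sequence $\sigma_j^2(CB)$ is weakly majorized by $\sigma_j^2(C)\sigma_j^2(B)$. For the entrywise product, $\sigma_j(C\circ B)$ is weakly majorized by $\sigma_j(C)\sigma_j(B)$. Sums of a convex nondecreasing function respect weak majorization.

**(F6) Duality.** Given multipliers $\boldsymbol\lambda\ge0$, define

$$g_L(p)=p,\qquad h_i=g_{i+1}\circ\kappa_{i+1},\qquad g_i(p)=\sup_{r\ge0}\big\{h_i((1-e^{-2r})p)-\lambda_ir\big\}.$$

These functions are convex, nondecreasing and Lipschitz on $[0,\infty)$, and they vanish at zero. By (1), $g_1(1)=\sup_{\mathbf r}\{A(\mathbf r)-\boldsymbol\lambda\cdot\mathbf r\}$.

If $\alpha\le g_1(1)+\boldsymbol\lambda\cdot\mathbf r$ for every $\boldsymbol\lambda\ge0$, then $\alpha\le\bar A(\mathbf r)$. For $\mathbf r>0$, take $\boldsymbol\lambda$ to be a supergradient of $\bar A$ at $\mathbf r$. Boundary points follow by continuity.

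### A.2 Three Lemmas

**Lemma 1 (Perturbations).** *Let $\Delta$ be a random matrix with $\mathbb E\|\Delta\|^2=o(d^2)$, such that $\|\Delta\|_{\rm op}/\sqrt d$ has bounded moments. Suppose the input is independent of the pair ($\Delta$, weights). Then $\|\Delta y\|/\sqrt d\to0$ for every $y\in\{z_0,x_i,z_i\}$ of matching dimension.*

*Proof.* Condition on $\Delta$ and the weights. Then $y$ is a Lipschitz function of $z_0$, with a constant $C$ that is bounded in probability. By the Poincaré inequality, its covariance is at most $(C^2/d)I$. Its conditional mean $\mu$ satisfies $\mathbb E\|\mu\|^2\to0$, by (2) applied to two inputs. So the conditional mean of $\|\Delta y\|^2/d$ is at most

$$C^2\|\Delta\|^2/d^2+\|\Delta\|_{\rm op}^2\|\mu\|^2/d\to0.\qquad\blacksquare$$

Write $Z=Z_i$ and $X=X_{i+1}$. Call a $\sigma$-field $\mathcal F$ *regular* for stage $i+1$ if a conditionally independent copy $(Z',X')$ of $(Z,X)$ given $\mathcal F$ satisfies

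$$X^\top X'-\kappa_{i+1}[Z^\top Z']\to0.\tag{3}$$

**Lemma 2 (One Stage).** *Let $\mathcal F$ be regular for stage $i+1$, and let $a_d\to\infty$. There is a hint with $|H|\le a_d$ such that $\mathbb E\|\mathrm{Cov}(X\mid\mathcal F,H)\|_{\rm op}\to0$ and*

$$\mathbb E\,\Phi_{g_{i+1}}(\mathbb E[X\mid\mathcal F,H])\le\mathbb E\,\Phi_{h_i}(\mathbb E[Z\mid\mathcal F,H])+o(1).$$

*Proof.* Compare two copies that are independent given $(\mathcal F,H)$ with two that are independent given $\mathcal F$. The first law has density $\mathbf 1_{H=H'}/\Pr(H\mid\mathcal F)$ with respect to the second, and this density has second moment at most $|H|$. So we may slow the growth of $a_d$ until (3) also holds given $(\mathcal F,H)$, for all hints with $|H|\le a_d$.

Put $Y=(Z,X)$, fix $\eta>0$, and start with a constant hint. While $\mathbb E\|\mathrm{Cov}(Y\mid\mathcal F,H)\|_{\rm op}>\eta$, append to $H$ the coordinate of $Y$ along a top eigenvector of this covariance. Round that coordinate with mean squared error at most $\eta/2$, which takes a number of levels independent of $d$. Each step lowers $\mathbb E\operatorname{tr}\mathrm{Cov}(Y\mid\mathcal F,H)$ by at least $\eta/2$. The process therefore ends with $|H|$ bounded independently of $d$.

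Let $\eta\to0$ slowly enough that $|H|\le a_d$, and let $\bar Z,\bar X$ be the conditional means. Since the covariances vanish in operator norm, $X^\top X'-\bar X^\top\bar X\to0$ and $Z^\top Z'-\bar Z^\top\bar Z\to0$. With $Q=\bar Z^\top\bar Z$, (3) gives $\bar X^\top\bar X-\kappa_{i+1}[Q]\to0$.

By (2) and Jensen's inequality, we may assume $Q\preceq I$ after a change of size $o(1)$. The matrix $\kappa_{i+1}[Q]$ is a convex combination of entrywise powers of $Q$. By (F5) and Ky Fan's inequality for sums, its eigenvalues are weakly majorized by $\kappa_{i+1}(\sigma_j(Q))$. Summing $g_{i+1}$ over them proves the claim. $\blacksquare$

**Lemma 3 (One Hop).** *Fix $t\ge n$. Let $T\in\mathbb R^{d\times t}$ be standard Gaussian, let $B\in\mathbb R^{t\times n}$ have bounded moments, and let $\ln|H|=o(d)$. For any joint law and any $\mathcal F$ with $I(T;\mathcal F)<\infty$,*

$$\mathbb E\,\Phi_{h_i}\big(\mathbb E[TB\mid\mathcal F,H]/\sqrt d\big)\le\mathbb E\,\Phi_{g_i}(B)+\lambda_iI(T;\mathcal F)/d+o(1).$$

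*Proof.* At a cost of $o(1)$, round $B$ to one of $\mathrm{poly}(d)$ values. Let $\mathcal A=\sigma(\mathcal F,H,B)$. Conditioning on $\mathcal A$ can only increase the left side, by convexity, and $I(T;\mathcal A)\le I(T;\mathcal F)+o(d)$. Put

$$\bar T=\mathbb E[T\mid\mathcal A]/\sqrt d,\qquad\Sigma=\mathbb E[T^\top T\mid\mathcal A]/d,\qquad C=\bar T\,\Sigma^{-1/2}.$$

Then $C^\top C\preceq I$ and $\Sigma\to I$, so $\bar T-C\to0$.

Let $D$ be the divergence of the law of $T$ given $\mathcal A$ from the Gaussian law. The conditional covariances of the rows of $T$ average to $\Sigma-\bar T^\top\bar T$. The Gaussian maximum-entropy bound and the concavity of $\ln\det$ give

$$\frac{2D}d\ge\operatorname{tr}\Sigma-t-\ln\det(\Sigma-\bar T^\top\bar T)\ge-\ln\det(I-C^\top C).$$

Write $\sigma_j^2(C)=1-e^{-2\rho_j}$, so that $\sum_j\rho_j\le D/d$. By (F5) and the definition of $g_i$,

$$\Phi_{h_i}(CB)\le\sum_{j\le n}h_i\big((1-e^{-2\rho_j})\sigma_j^2(B)\big)\le\Phi_{g_i}(B)+\lambda_iD/d.$$

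Take expectations and use $\mathbb ED=I(T;\mathcal A)$. $\blacksquare$

## B Achievability in Theorems 1 and 2

**One input.** We maintain a vector $\tilde x_i$ at node $i$, independent of $W_i$ and all later weights, such that $\|\tilde x_i\|^2\to p_i$ and $\langle\tilde x_i,x_i\rangle\to p_i$. Start with $\tilde x_1=x_1$. If some $p_i$ is zero, use zero vectors from then on.

Node $i$ computes $y=W_i\tilde x_i/\sqrt d$, for which $\|y\|^2\to p_i$ and $\langle y,z_i\rangle\to p_i$. It sends the index of the nearest of $\lfloor e^{dr_i}\rfloor$ independent uniform unit vectors. By the standard spherical-cap estimate [17], this codeword $c$ satisfies $\langle c,y\rangle/\|y\|\to\sqrt{1-e^{-2r_i}}$. Given $(y,z_i)$, the component of $c$ orthogonal to $y$ has a uniform direction. So, with $q=(1-e^{-2r_i})p_i$, the vector $\hat z=\sqrt q\,c$ satisfies $\|\hat z\|^2=q$ and $\langle\hat z,z_i\rangle\to q$.

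The next node averages over a standard Gaussian vector $G$:

$$\tilde x_{i+1}=\mathbb E_G\,\psi_{i+1}\big(V_{i+1}\hat z+\sqrt{1-q}\,G\big)/\sqrt m .$$

Take two copies of the argument with independent $G$, together with $V_{i+1}z_i$. Given $(\hat z,z_i)$, these are Gaussian vectors whose coordinate variances tend to one and whose pairwise correlations tend to $q$. By (F2), the invariant holds with $p_{i+1}=\kappa_{i+1}(q)$. The output $W_L\tilde x_L/\sqrt d$ has accuracy tending to $A(\mathbf r)$.

**Batches.** Giving different rate vectors to different inputs of a large batch approaches $\bar A(\mathbf r)$. The random codebooks can be fixed by averaging. This proves the second claim of Theorem 1.

**Networks.** Suppose $(R_kr_{i,k})\in\mathcal C$. Divide time into blocks of $\lfloor\theta_0d\rfloor$ channel uses, and divide the inputs of task $k$ into $F$ frames of size $\lceil R_k\theta_0\rceil$. Compress each frame at mean rates at most $(1-\epsilon)\mathbf r_k$.

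In block $j$, a network code carries the hop-$i$ indices of frame $j-i+1$, for all hops at once. Public random shifts make these indices independent and uniform. For large $\theta_0$, the error probability tends to zero as $d$ grows, and bounded moments make the contribution of errors negligible. All frames finish within $F+\max_kL_k$ blocks. Let $F,\theta_0\to\infty$ and $\epsilon\to0$. $\blacksquare$

## C Converse in Theorem 1

Write $\Theta_i=(V_i,W_i)$, and let $s=o(d^2)$ bound the entropy of $S$.

**Part A: Reducing the dependence created by training.** Choose an integer $N$ with $s/N=o(d)$ and $N=o(d)$. Run the scheme on independent batches with the same weights. The *trace* of a run lists its inputs, all true products $V_iZ_{i-1}$ and $W_iX_i$, and all messages. Let $S_j$ consist of $S$ and the first $j$ traces.

Let $\xi_i$ be the part of the next trace that precedes stage $i$. It is generated from $(S,\Theta_{<i})$ and fresh inputs. The rest of that trace is a function of $(S,\xi_i,\Theta_{\ge i})$. The chain rule therefore gives

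$$I(\Theta_{<i};\Theta_{\ge i}\mid S_j)\ge I(\xi_i;\Theta_{\ge i}\mid S_j)+I(\Theta_{<i};\Theta_{\ge i}\mid S_{j+1}).$$

For $j=0$, the left side is at most $s$. Sum over $i$ and over $j<N$. For some $j<N$, the variable $S^*=S_j$ and a fresh run then satisfy

$$I(Z_{i-1},M_{i-1};\Theta_{\ge i}\mid S^*)\le Ls/N=o(d)\quad\text{for all }i.\tag{4}$$

Put $\mathcal F_i=\sigma(S^*,\Theta_{\ge i},M_{i-1})$, so that $\mathcal F_{i+1}\subseteq\mathcal F_i$.

**Part B: Decoupling a layer from its input.** Let $(U,Y)$ be either $(V_i,Z_{i-1})$ or $(W_i,X_i)$. Let $\mathcal B$ consist of $S^*$ and the matrices of $\Theta_{\ge i}$ other than $U$. Fix $\ell$ and a hint with $\ln|H|=o(d)$. Let $Y^1,\dots,Y^\ell$ be conditionally independent copies of $Y$ given $(\mathcal F_i,H)$.

*Claim.* There is a standard Gaussian $U''$, independent of $(\mathcal B,Y^1,\dots,Y^\ell)$, with $\|(U-U'')Y^j\|/\sqrt d\to0$ for each $j$.

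To prove it, first condition on the past inputs and on all matrices other than $U$. In the past traces, $U$ was applied to at most $nN$ fixed vectors. Replace $U$ on their span by an independent Gaussian, at mean squared cost at most $2dnN=o(d^2)$.

On the orthogonal complement, $U$ is Gaussian and independent of all the recorded products. The remainder of $S^*$ consists of $S$ and the past messages, and has entropy at most $s+O(Nd)=o(d^2)$. By (F1), we obtain a standard Gaussian $U'$, independent of $\mathcal B$, with $\mathbb E\|U-U'\|^2=o(d^2)$. Redraw $U'$ from its conditional law given $(U,\mathcal B)$, using fresh coins. Then $(U-U')Y^j$ has the same law as $(U-U')Y$, whose norm is $o(\sqrt d)$ by Lemma 1.

Next, $Y$ is a function of $(Z_{i-1},\mathcal B)$. Data processing, the conditional independence of the copies, and (4) give

$$I(U';\mathcal B,Y^1,\dots,Y^\ell)\le I(U;Y^1,\dots,Y^\ell\mid\mathcal B)\le\ell\,I(U;Y,M_{i-1},H\mid\mathcal B)=o(d).$$

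A second use of (F1) gives $U''$ with $\mathbb E\|U'-U''\|^2=o(d)$. This proves the claim.

Take $U=V_i$, $\ell=2$ and no hint. The claim and (F2) show that $\mathcal F_i$ is regular for stage $i$.

**Part C: The recursion.** Let $H_1$ be constant. Given $H_i$, put

$$\bar X_i=\mathbb E[X_i\mid\mathcal F_i,H_i],\qquad\eta_i=\mathbb E\|\mathrm{Cov}(Z_i\mid\mathcal F_i,H_i)\|_{\rm op}.$$

We have $\eta_1=0$. Choose $H_{i+1}$ by Lemma 2, with $|H_{i+1}|\le d$ and $|H_{i+1}|\eta_i\to0$. Since $W_{i+1}$ is $\mathcal F_{i+1}$-measurable, the lemma gives $\eta_{i+1}\to0$, so the construction continues. By (F3) and $\mathcal F_{i+1}\subseteq\mathcal F_i$,

$$\mathbb E\big[Z_i-W_i\bar X_i/\sqrt d\;\big|\;\mathcal F_{i+1},H_{i+1}\big]\to0.\tag{5}$$

Apply the claim with $U=W_i$ and $H=H_i$. Factor the average of the $\ell$ copies as $OB$, where $O$ has $n$ orthonormal columns, and set $T=U''O$. Then

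$$\mathbb E\|\bar X_i-OB\|^2=O(1/\ell),\qquad\mathbb E\|W_i\bar X_i-TB\|^2/d=O(1/\ell)+o(1).\tag{6}$$

The matrix $T$ is standard Gaussian and independent of $\mathcal B$. Hence $I(T;\mathcal F_{i+1})\le I(T;\mathcal B,M_i)\le ndr_i$.

Let $\Gamma_i=\mathbb E\Phi_{g_i}(\bar X_i)$. Combining Lemma 2, (5), (6) and Lemma 3 gives

$$\Gamma_{i+1}\le\Gamma_i+n\lambda_ir_i+O(\ell^{-1/2})+o(1).$$

By (2), $\Gamma_1\to ng_1(1)$. The output is $\mathcal F_L$-measurable, so $n$ times its accuracy is at most $\mathbb E\|W_L\bar X_L\|^2/d+o(1)$. By (6) and $T^\top T/d\to I$, this is at most $\Gamma_L+O(\ell^{-1/2})+o(1)$. Let $d\to\infty$, then $\ell\to\infty$, and apply (F6). $\blacksquare$

## D Simulating a Node from Gaussian Tapes

**Setting.** A *device* holds $(W,\omega)$, and its *environment* holds $\xi$. The matrix $W$ is standard Gaussian and independent of $(\omega,\xi)$. The two parties exchange a fixed number of symbols from finite alphabets. Each symbol is a function of its sender's data and the earlier symbols. Let $b$ be the sum of the log alphabet sizes of the device's symbols. Let $X$ be a matrix determined by $(\omega,\xi)$, with $\mathbb E\|X\|^2\le\sigma$, such that $WX$ is defined.

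**The record.** Fix $\tau>0$ and put $\tau_j=\tau/(2j^2)$. Without changing what it sends, the device keeps a record $\mathcal R$, initially $\omega$. It also keeps a subspace $\mathcal U$ of the domain of $W$, initially $\{0\}$. Write $P^\perp$ for the projector onto $\mathcal U^\perp$, and put $\Sigma=\mathbb E[XX^\top\mid\mathcal R]$. The rules are:

1. Each outgoing symbol is appended to the record.
2. Each incoming symbol is appended gradually. Partition $[0,1)$ into intervals whose lengths are the probabilities of its possible values given $\mathcal R$. Draw a uniform point in the interval of the actual value. Append the binary digits of this point one at a time until they determine the symbol, which happens almost surely.
3. At the start and after each digit, perform a *refresh* if $\|P^\perp\Sigma P^\perp\|_{\rm op}>\tau$. The $j$-th refresh enlarges $\mathcal U$ by all eigenvectors of $\Sigma$ with eigenvalue above $\tau_j$.
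4. When the interaction ends, let $J=\dim\mathcal U$. Perform a *final refresh* that enlarges $\mathcal U$ to the whole space.

At refresh $j$, let $P_j$ project onto the orthogonal complement of the old $\mathcal U$ in the new one. Let $\delta_j$ be the divergence from the Gaussian law of the conditional law of $W$ on this subspace, given $\mathcal R$. By (F1), generate $\tilde WP_j$ so that it is standard Gaussian on this subspace given $\mathcal R$, and

$$\mathbb E\big[\|(W-\tilde W)P_j\|^2\mid\mathcal R\big]\le2\delta_j.$$

Append $WP_j$ and $\tilde WP_j$ to the record. These pieces define a matrix $\tilde W$. Choose an orthonormal basis of each new subspace before its values are generated. The images of the basis vectors under $\tilde W$, in order, form the *tape*.

Suppose the coordinates are divided into blocks and each column of $X$ lies in one block. Then $\Sigma$ and all $P_j$ are block diagonal. In that case we choose the bases within blocks and keep one tape per block.

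**Lemma 4 (Simulation).**

*(a) At every step, $W$ is conditionally independent of $\xi$ and the uniform points, given the record. A simulator that holds $\omega$ and independent standard Gaussian tapes in place of $W$ can generate the record, with the same joint law with $\xi$.*

*(b) $\Pr(J>t)\le4\sigma/(\tau t^{1/4})$ for every $t\ge1$.*

*(c) $\mathbb E\|(W-\tilde W)X\|^2\le12\,\tau b$.*

*Proof.* (a) Regard the uniform points as belonging to the environment. Each new item is then generated from the record, fresh coins, and the data of only one party. Such a step preserves conditional independence.

The simulator draws each outgoing symbol from its conditional law given the record, and handles incoming symbols by rule 2. At a refresh, it reads $\tilde WP_j$ from the next tape entries and then draws $WP_j$ from its conditional law. Every step has the same conditional law as before.

(b) By (a), only digits change $\Sigma$. Each digit is fair given the record, so the new $\Sigma$ is at most twice the old one in the semidefinite order. Let $\Sigma_j$ be its value at refresh $j$, and let $P_j^\perp$ be $P^\perp$ just after that refresh. Then

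$$\|P_j^\perp\Sigma_j\|_{\rm op}\le\tau_j,\qquad\|P_j\Sigma_jP_j\|_{\rm op}\le2\tau.\tag{7}$$

The only exception is that the second bound may fail for a refresh at the very start, where $\delta_1=0$.

At a non-final refresh, $\tau<\operatorname{tr}(P_j\Sigma_j)+\tau_j$, so $\operatorname{tr}(P_j\Sigma_j)>\tau/2$. Since $\sum_j\mathbb E\|P_jX\|^2\le\sigma$, the expected number of non-final refreshes is at most $2\sigma/\tau$. The $j$-th of them adds at most $\operatorname{tr}\Sigma_j/\tau_j$ dimensions. So the first $\lfloor t^{1/4}\rfloor$ add at most $2\sigma t^{3/4}/\tau$ dimensions in expectation. Two uses of Markov's inequality give (b).

(c) Let $D$ be the divergence from the Gaussian law of the conditional law of $W$ on $\mathcal U^\perp$, given the record. Initially $D=0$, and digits leave it unchanged. An outgoing symbol raises its conditional expectation by at most the log alphabet size. Refresh $j$ lowers its conditional expectation by $\delta_j$, by the chain rule. Optional stopping gives

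$$\mathbb E\sum_j\delta_j\le b,\qquad\mathbb ED\le b\ \text{ at every stopping time}.\tag{8}$$

Put $E_j=(W-\tilde W)P_j$ and $F_j=\sum_{l\le j}E_l$, with $P_j=P_j^\perp=0$ after the final refresh. The $P_j$ are mutually orthogonal, so $\mathbb E\|F_j\|^2\le2b$. By (a), (7) and (8),

$$\sum_j\mathbb E\|E_jX\|^2=\sum_j\mathbb E\operatorname{tr}(E_j\Sigma_jE_j^\top)\le4\tau b.$$

It remains to bound the cross terms. Given the record before refresh $j$, the matrix $\tilde WP_j$ is centered and independent of $X$. Since $P_j=P_{j-1}^\perp-P_j^\perp$, for $j\ge2$ we get

$$\mathbb E\langle F_{j-1}X,E_jX\rangle=\mathbb E\langle F_{j-1}X,WP_{j-1}^\perp X\rangle-\mathbb E\langle F_{j-1}X,WP_j^\perp X\rangle.$$

For the first term, condition on the record just after refresh $j-1$. For the second, condition on the record just before refresh $j$, which determines $P_j^\perp$. By (a), the term with index $l\in\{j-1,j\}$ equals

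$$\mathbb E\operatorname{tr}\big(F_{j-1}^\top\,\mathbb E[W\mid\mathcal R]\,P_l^\perp\Sigma_l\big).$$

By (F1), $\|\mathbb E[W\mid\mathcal R]P_l^\perp\|^2\le2D$. By (7), (8) and Cauchy–Schwarz, the term is at most $2b\tau_l$ in absolute value. Since $\sum_j\tau_j<\tau$,

$$\mathbb E\|(W-\tilde W)X\|^2\le4\tau b+2\sum_{j\ge2}2b(\tau_{j-1}+\tau_j)\le12\tau b.\qquad\blacksquare$$

## E Converse in Theorem 2

The stated region is closed within $\{\mathbf R>0\}$, because $\mathcal C$ is compact and each $\bar A_k$ is continuous. It therefore suffices to consider a pair attained by one scheme.

**Part A: Removing the setup phase.** Let $S$ be the setup transcript together with the public coins, and let $\Theta_v$ denote the weights at node $v$. Given $S$, the nodes' private data remain independent, since each setup bit depends only on the public past and on one node's data. Also, $I(\Theta_v;S)=o(d^2)$.

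Apply (F1) separately at each node. We get standard Gaussian weights $\Theta'$, independent of $S$, with $\mathbb E\|\Theta-\Theta'\|^2=o(d^2)$. Let primes denote the activations under $\Theta'$. Then

$$\|x_i-x_i'\|\le\frac{\Lambda}{\sqrt m}\Big(\|V_i\|_{\rm op}\|z_{i-1}-z_{i-1}'\|+\|(V_i-V_i')z_{i-1}'\|\Big),$$

$$\|z_i-z_i'\|\le\frac1{\sqrt d}\Big(\|W_i\|_{\rm op}\|x_i-x_i'\|+\|(W_i-W_i')x_i'\|\Big).$$

Lemma 1 and induction give $z_L-z_L'\to0$.

Now treat $\Theta'$ as the true weights. The nodes generate $S$ from public coins. Each node draws $\Theta_v$ and its old private coins from their law given $(S,\Theta_v')$, and runs the remaining phases of the old protocol. This scheme has no setup and the same limiting accuracy.

Next fix $\epsilon>0$. Project each output onto the ball of radius $2\sqrt{n_k}$ and round it to an $\epsilon$-net. This loses $O(\epsilon)+o(1)$ accuracy. Count the rounded output as one more outgoing symbol of its node, from an alphabet of size $e^{O(d)}$.

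**Part B: Building a network code.** Apply App. D at every node that hosts a stage. Its matrix $W$ is the horizontal concatenation of its layers $W_{i,k}$, with one block per task. Its matrix $X$ is block diagonal with blocks $X_{i,k}$. The variable $\omega$ holds its layers $V_{i,k}$, its inputs, and its private and public coins. The environment holds the data and coins of all other nodes, and the channel noise.

Because each task's stages lie on distinct nodes, $X$ is determined by $(\omega,\xi)$. We have $b=O(d)$ and $\sigma=O(1)$. Fix $\tau\in(0,1)$. By Lemma 4(b), choose $t\ge\max_kn_k$, independent of $d$, such that $\Pr(J>t)\le\tau^2$ at every node.

All these nodes can be replaced by their simulators at once. Indeed, the history outside one node's record is determined by that record, its environment's data, and its uniform points. By Lemma 4(a), each step that uses its $W$ has the same law given the whole history as given its own record. The simulated network thus has the same transition laws as the real one, and the final records have the same joint law. In the simulated network, the tapes are independent of each other and of all other randomness.

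Let $T_{i,k}\in\mathbb R^{d\times t}$ be the first $t$ vectors on the tape of stage $(i,k)$. Let $\mathcal F_{i,k}$ be the final record of its host, and put $I_{i,k}=I(T_{i,k};\mathcal F_{i+1,k})$. We claim that

$$\big(I_{i,k}/\lfloor\theta d\rfloor\big)_{i,k}\in\mathcal C.\tag{9}$$

Following [8], run the simulated network many times independently. Give each hop an independent random Gaussian codebook, and load the successive symbols of its codeword as $T_{i,k}$. Averaged over the other codebooks, hop $(i,k)$ sees a memoryless channel with output $\mathcal F_{i+1,k}$. The random coding theorem gives vanishing error at any rate below $I_{i,k}$ per run. Take a union bound over the hops, then fix good values of all coins and codebooks. This proves (9).

We now fix a task and drop its index.

**Part C: Final records are regular.** A final record consists of the node's data and symbols, plus items generated from these and fresh coins. The added items do not affect the conditional law of $Z_i$. So we may verify (3) using a different record for node $i+1$.

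Apply App. D to that node with matrix $V_{i+1}$, with $Z_i$ in the role of $X$, and with a new parameter $\tau'$. Put all the node's other data in $\omega$. Write $\tilde V$ and $J'$ for the resulting matrix and dimension. Draw $Z'$ as a conditionally independent copy of $Z_i$ given the final record, and take columns $z$ of $Z_i$ and $z'$ of $Z'$. Lemma 4(c) applies to both. Hence replacing $V_{i+1}$ by $\tilde V$ changes the corresponding entry of $X^\top X'$ by $O(\sqrt{\tau'})$ in $L^1$.

By Lemma 4(a), given the record before the final refresh, $\tilde V$ on $\mathcal U^\perp$ is Gaussian and independent of $(z,z')$. Fix $t'$. If $J'\le t'$, extend the basis of $\mathcal U$ to $t'+2$ orthonormal vectors whose span contains $z$ and $z'$. Let $G$ list their images under $\tilde V$. Otherwise, let $G$ be the first $t'+2$ tape vectors.

Each column of $G$ is a fresh standard Gaussian when it is drawn, so $G$ is a standard Gaussian matrix. Since $\|z\|,\|z'\|\to1$, (F2) shows that on the event $J'\le t'$,

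$$\tfrac1m\langle\psi_{i+1}(\tilde Vz),\psi_{i+1}(\tilde Vz')\rangle-\kappa_{i+1}(\langle z,z'\rangle)\to0.$$

Let $t'\to\infty$, using Lemma 4(b), and then let $\tau'\to0$. This proves (3) for $\mathcal F_{i+1}$.

**Part D: The recursion.** Return to the records of Part B. Let $\Pi_i$ project onto this task's part of $\mathcal U$ at node $i$, just before the final refresh. Put

$$\Gamma_i=\mathbb E\,\Phi_{g_i}(\Pi_iX_i),\qquad\Xi_i=\tilde W_i(I-\Pi_i)X_i/\sqrt d.$$

Constants in $O(\tau)$ and $O(\sqrt\tau)$ may depend on $\epsilon$, but not on $t$ or $d$.

Let $\mathcal A_i$ consist of node $i$'s record before its final refresh and the final records of all other nodes. It determines $X_i$, $\Pi_i$ and $\tilde W_i\Pi_i$. The matrix $\Xi_i$ uses only unread tape. So, given $\mathcal A_i$, it is a centered Gaussian with covariance at most $(\|X_i\|^2/d)I$ and mean squared norm $\|(I-\Pi_i)X_i\|^2$.

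*First stage.* By (2) and monotonicity, $\Gamma_1\le ng_1(1)+o(1)$.

*Last stage.* The rounded output is $\mathcal A_L$-measurable, so

$$\mathbb E\|\tilde W_LX_L/\sqrt d-\hat Z\|^2\ge\mathbb E\|\Xi_L\|^2=n-\Gamma_L+o(1).$$

By Lemma 4(c), $n\alpha\le\Gamma_L+O(\epsilon)+O(\sqrt\tau)+o(1)$.

*One step.* Take the hint $H$ of Lemma 2 for $\mathcal F_{i+1}$, with $|H|\le\sqrt d$, and put $\bar X=\mathbb E[X_{i+1}\mid\mathcal F_{i+1},H]$. The projector $\Pi_{i+1}$ is $\mathcal F_{i+1}$-measurable, and its rank is at most $t$ outside an event of probability at most $\tau^2$. The covariance bound of Lemma 2 therefore gives

$$\mathbb E\|\Pi_{i+1}(X_{i+1}-\bar X)\|^2=O(\tau)+o(1).$$

By (F4) and Lemma 2,

$$\Gamma_{i+1}\le\mathbb E\,\Phi_{h_i}(\mathbb E[Z_i\mid\mathcal F_{i+1},H])+O(\sqrt\tau)+o(1).\tag{10}$$

Let $e_1,e_2,\dots$ be the basis vectors behind the tape of stage $i$. Let $B\in\mathbb R^{t\times n}$ have row $j$ equal to $e_j^\top X_i$ for $j\le\operatorname{rank}\Pi_i$, and zero otherwise. Then $B^\top B\preceq X_i^\top\Pi_iX_i$, and $T_iB=\tilde W_i\Pi_iX_i$ whenever $J\le t$. By Lemma 4(c),

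$$\mathbb E\|Z_i-T_iB/\sqrt d-\Xi_i\|^2=O(\tau).$$

Since $\mathcal F_{i+1}\subseteq\mathcal A_i$ and $|H|/d\to0$, (F3) gives $\mathbb E[\Xi_i\mid\mathcal F_{i+1},H]\to0$. So we may replace $Z_i$ by $T_iB/\sqrt d$ in (10). Lemma 3 now yields

$$\Gamma_{i+1}\le\Gamma_i+\lambda_iI_i/d+O(\sqrt\tau)+o(1).$$

**Part E: Passing to the limit.** Summing these bounds shows that, for every task and every $\boldsymbol\lambda\ge0$,

$$\alpha_k\le g_{1,k}(1)+\sum_i\lambda_i\frac{I_{i,k}}{n_kd}+O(\epsilon)+O(\sqrt\tau)+o(1).$$

The vectors in (9) do not depend on $\boldsymbol\lambda$. Let $d\to\infty$, then $\tau\to0$, then $\epsilon\to0$, along subsequences on which these vectors converge. Their limit $\mathbf c$ lies in $\mathcal C$.

Put $r_{i,k}=c_{i,k}/R_k$. Since $n_k\ge R_k\theta$, we obtain $\alpha_k\le g_{1,k}(1)+\boldsymbol\lambda\cdot\mathbf r_k$ for every $\boldsymbol\lambda\ge0$. By (F6), $\alpha_k\le\bar A_k(\mathbf r_k)$. $\blacksquare$

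## F Proof of Corollary 2

(a) Here $A(\mathbf r)=\prod_i(1-e^{-2r_i})$. Put $a(r)=(1-e^{-2r})^{L-1}$. Since $\ln(1-e^{-2r})$ is concave, $A(\mathbf r)$ is at most $a$ evaluated at the mean of the $r_i$. So $\bar A(r,\dots,r)$ is the concave envelope of $a$.

The function $a$ vanishes at zero, is convex up to $\frac12\ln(L-1)$, and is concave afterwards. Its envelope therefore follows the tangent from the origin and then $a$ itself. The tangency condition $ra'(r)=a(r)$ is $e^{2r}=1+2(L-1)r$.

(b) Let $\beta_L=\frac12L\ln L$ if $\chi=1$, and $\beta_L=\frac14L^2\ln\chi$ otherwise.

For the upper bound, convexity gives $1-\kappa(q)\le\chi(1-q)$. Hence

$$1-A(\mathbf r)\le\sum_i\chi^{L-i}e^{-2r_i}.$$

Choose $2r_i=(L-i)\ln\chi+\ln(L\ln L)$. The total rate is $(1+o(1))\beta_L$, and $A\to1$. Serving a fraction $\alpha+o(1)$ of the inputs gives the bound.

For the lower bound, fix $\epsilon\in(0,1)$. We show that $A(\mathbf r)\to0$ uniformly over rates with $\sum_ir_i\le(1-\epsilon)\beta_L$. If $\chi=1$, this follows from $A\le\exp(-\sum_ie^{-2r_i})$ and Jensen's inequality.

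If $\chi>1$ and $L$ is large, averaging over hops gives an $i$ for which $j=2r_i/\ln\chi$ satisfies $j\le L-i-\epsilon L/3$. By (1), $A(\mathbf r)$ is at most the $(L-i)$-th iterate of $\kappa$ started at $1-\chi^{-j}$. In a fixed neighborhood of $1$, each iteration multiplies the distance to $1$ by at least $\chi^{1-\epsilon/6}$. Also, $\kappa(q)<q$ on $(0,1)$. So the iterates fall below any fixed $\delta>0$ within $j(1+\epsilon/5)+O(1)$ steps, which is fewer than $L-i$ for large $L$.

It follows that, uniformly in $\mathbf r$,

$$A(\mathbf r)\le o(1)+\frac{\sum_ir_i}{(1-\epsilon)\beta_L}.$$

This affine bound also holds for $\bar A$. Letting $\epsilon\to0$ completes the proof. $\blacksquare$
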